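\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}

\begin{document}

\title[The price of resonance]{The price of resonance in damping linear oscillators\\ by the generalized dry friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Damping of $N$ linear oscillators with distinct, possibly resonant, frequencies by the generalized dry friction is studied in the limit of large initial energy. The time needed to enter a fixed large neighborhood of the equilibrium is shown to exceed the minimum time by a factor of at most $CN^{5/31}$. For suitable systems with arbitrarily large $N$ the factor is at least $N^c$, where $c>0$ is an absolute constant. The same construction reproduces, with any accuracy, any trajectory of the gradient flow of a finite-dimensional norm as an averaged motion of oscillators. The largest fraction of energy left after $t$ minimum times, over all $N$ and all frequencies, is $t^{-2\gamma_*+o(1)}$ as $t\to\infty$, where $2.1\le\gamma_*<2.3$.
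\end{abstract}

\maketitle

\section*{Introduction}

This work starts from a remark of A.\,I.~Ovseevich and A.\,K.~Fedorov \cite{OF}. Their generalized dry friction is a feedback that damps a nonresonant system of oscillators in asymptotically minimum time. They note that the feedback still makes sense at resonance, but ceases to be quasioptimal. We ask how much is lost, and whether the loss stays bounded as the number $N$ of oscillators grows.

It does not: in the high-energy limit, the worst loss lies between two positive powers of $N$. On the other hand, any fixed percentage of the energy, short of all of it, is removed within a number of minimum times that depends neither on $N$ nor on the frequencies.

The main idea is that resonances can be programmed. After averaging, the motion is close to the gradient flow of the $L_1$-norm on a space of trigonometric polynomials. By choosing the frequencies with the help of a binary code, we make this flow imitate the gradient flow of an arbitrary finite-dimensional norm.

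\section{Problem statement and background}

Consider oscillators $\ddot q_j+\omega_j^2q_j=u$, $j=1,\dots,N$, with distinct positive frequencies and a common control $|u|\le1$. In the coordinates $x_j=\dot q_j+i\omega_jq_j$ the system reads
$$
\dot x=Ax+Bu,\qquad x\in\C^N,\quad A={\rm diag}(i\omega_j),\quad B=(1,\dots,1).
$$
We use the scalar product $\langle x,p\rangle={\rm Re}\sum x_j\bar p_j$, so that the energy is $|x|^2/2$. The minimum time of steering $x$ to zero is denoted by $T(x)$. For a norm $F$ on a Euclidean space, $F^*$ is the dual norm. The subdifferential $\partial F(v)$ consists of the vectors $g$ with $F^*(g)\le1$ and $\langle g,v\rangle=F(v)$.

All tori carry the normalized Haar measure. Put
$$
H(p)=\int_{\mathbb T^N}\Big|\sum_j|p_j|\cos\varphi_j\Big|\,d\varphi,\qquad \rho=H^*,\qquad \Omega=\{\rho\le1\}.
$$
The norms $H$ and $\rho$ are continuously differentiable outside zero \cite[Sections 2, 3]{FO}, and they depend only on the moduli of the coordinates. The generalized dry friction leads to the inclusion
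\begin{equation}\label{df}
\dot x\in Ax-B\sign\langle B,\nabla\rho(x)\rangle,
\end{equation}
where the sign is $[-1,1]$ if its argument vanishes or $x=0$. A \emph{motion} is any absolutely continuous solution of \eqref{df}. This includes the trajectories of the semiflow of \cite{OF}; uniqueness will not be needed. The function $\rho$ does not increase along motions.

Near the equilibrium the friction may stall, and in \cite{FO} it is replaced there by other controls. We therefore consider the first time $\tau_r$ at which a motion enters $r\Omega$.

\begin{definition}
The \emph{loss factor} and the \emph{residual energy} of the system are
$$
L(\omega)=\limsup\frac{\tau_r}{T(x(0))},\qquad
\mathcal R_\omega(t)=\limsup\frac{|x(t\,T(x(0)))|^2}{|x(0)|^2}.
$$
The upper limits are taken over all motions as $|x(0)|\to\infty$, and $r$ is fixed and large enough for the given $\omega$. By Lemma \ref{avg} below, its value is immaterial.
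\end{definition}

Fedorov and Ovseevich \cite{FO} proved that $L(\omega)=1$ if the frequencies are rationally independent. They also showed that the ratio of the two times is bounded for each resonant system, with a bound depending on the system. We know of no earlier estimate of this dependence.

The closest other results concern gradient flows and greedy algorithms. The extinction time of the gradient flow of a norm is bounded below by the dual norm of the initial point, and above in terms of a Poincar\'e constant \cite{BBCN}. The latter argument gives $L(\omega)=O(\sqrt N)$ here. Dimension-free rates for the related pure greedy algorithm go back to DeVore and Temlyakov \cite{DT} and Sil'nichenko \cite{Si}, and slow examples to \cite{LT,KS}. From this literature we take the ideas of comparing the state at two different times and of looking for self-similar examples. Those examples use a freely designed dictionary. In our problem only the frequencies can be chosen, and the Lyapunov function $\rho$ is not Euclidean.

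Below, $c$ and $C$ denote positive absolute constants, which may change from line to line. The sign $\asymp$ means equality up to such factors.

\section{Averaged motion under the control}

Put $f_p(t)={\rm Re}\sum p_je^{i\omega_jt}$, and let $G(p)$ be the mean value of $|f_p|$ on the line. In the nonresonant case $G=H$. Let $\mathfrak n(\omega)$ be one plus the largest number of pairs $(j,k)$ with the same positive difference $\omega_j-\omega_k$. Clearly $\mathfrak n(\omega)\le N$. We have
\begin{equation}\label{G}
\tfrac12\max_j|p_j|\le G(p)\le|p|,\qquad G(p)\ge\frac{|p|}{\sqrt{8\mathfrak n(\omega)}}.
\end{equation}
Indeed, the mean of $f_pe^{-i\omega_jt}$ is $p_j/2$, and the mean of $f_p^2$ is $|p|^2/2$. The mean of $f_p^4$ is at most
$$
\sum_d\Big|\sum_{\omega_j-\omega_k=d}p_j\bar p_k\Big|^2\le\mathfrak n(\omega)|p|^4,
$$
so the last bound in \eqref{G} follows from H\"older's inequality. Taking nonresonant frequencies, we see that $H(p)\asymp|p|$ and $\rho(z)\asymp|z|$.

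It is convenient to normalize the momentum as $P(z)=\rho(z)\nabla\rho(z)/\pi$, $P(0)=0$. This map is continuous, and $|P(z)|\asymp|z|$ because $H(\nabla\rho)=1$.

\begin{definition}
An \emph{averaged motion} is a Lipschitz curve $z(t)$, $t\ge0$, such that $-\dot z\in\partial G(P(z))$ almost everywhere. Equivalently,
\begin{equation}\label{am}
G^*(\dot z)\le1,\qquad \frac{d}{dt}\frac{\rho(z)^2}{2\pi}=-G(P(z)).
\end{equation}
\end{definition}

Averaged motions are invariant under the scaling $z(t)\mapsto\lambda z(t/\lambda)$. They reach zero in finite time, since by \eqref{G}
\begin{equation}\label{speed}
\dot\rho=-G(\nabla\rho)\le-c/\sqrt{\mathfrak n(\omega)}\qquad\mbox{as long as }z\ne0.
\end{equation}

\begin{lemma}\label{avg}
Fix the frequencies. Let $x_n$ be motions with $|x_n(0)|\to\infty$, and put $T_n=T(x_n(0))$. Then a subsequence of the curves
$$
z_n(t)=T_n^{-1}e^{-AT_nt}x_n(T_nt)
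$$
converges locally uniformly to an averaged motion $z$ with $G^*(z(0))=1$. Moreover, for all large $r$ we have $L(\omega)=\inf\{t:\mathcal R_\omega(t)=0\}$.
\end{lemma}

\begin{proof}
Since $\langle e^{-At}B,p\rangle=f_p(t)$, a point $x$ can be steered to zero in time $T$ if and only if $\langle x,p\rangle\le\int_0^T|f_p|\,dt$ for all $p$. The averages $T^{-1}\int_0^T|f_p|\,dt$ tend to $G(p)$ uniformly on the unit sphere. Hence $T(x)/G^*(x)\to1$ as $|x|\to\infty$.

The curves $z_n$ are uniformly Lipschitz and satisfy
$$
\langle\dot z_n,p\rangle\le|f_p(T_nt)|,\qquad
\frac d{dt}\frac{\rho(z_n)^2}{2\pi}=-|f_{P(z_n(t))}(T_nt)|.
$$
For continuous $p(t)$, approximation by step functions gives $\int_a^b|f_{p(t)}(T_nt)|\,dt\to\int_a^bG(p(t))\,dt$. Integrating the two relations and passing to the limit along a subsequence, we obtain \eqref{am}.

By this compactness and \eqref{speed}, there are $r_0$ and $C_\omega$ such that every motion with $\rho(x(0))\ge r_0$ halves $\rho$ within time $C_\omega\rho(x(0))$. Thus $\tau_r\le2C_\omega\rho(x(0))$ for $r\ge r_0$. If $\mathcal R_\omega(t)=0$, we apply this bound from the moment $tT(x(0))$ and get $L(\omega)\le t$. Conversely, $L(\omega)<t$ implies $\mathcal R_\omega(t)=0$, since motions do not leave $r\Omega$.
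\end{proof}

The next lemma says that $\rho$ is nearly Euclidean wherever the damping is slow.

\begin{lemma}\label{eucl}
For all $N$, all frequencies and all $z\neq0$,
$$
G(P(z))\asymp G(z),\qquad |P(z)-z|\le C\,G(z)^2/|z|.
$$
\end{lemma}

\begin{proof}
Put $p=P(z)$. By duality, $z=\pi H(p)\nabla H(p)$. We may assume that $|p|=1$. Let $\delta=\max|p_j|$. It suffices to prove that
\begin{equation}\label{two}
|z-p|\le C\delta^2,\qquad \max|z_j|\ge c\delta.
\end{equation}
Indeed, \eqref{G} then gives $\delta\le C\min(G(p),G(z))$ and $|G(z)-G(p)|\le C\delta^2$. In proving \eqref{two} we may assume that all $p_j\ge0$.

The first bound is trivial for $\delta>1/4$, so let $\delta\le1/4$. The identity $|y|=\frac2\pi\int_0^\infty(1-\cos sy)s^{-2}ds$ expresses $H$ through Bessel functions (cf.\ \cite[Appendix III]{FO}). For $p_j>0$ it gives
$$
\frac{\partial H}{\partial p_j}=\frac{p_j}\pi\int_0^\infty\frac{2J_1(sp_j)}{sp_j}\prod_{k\ne j}J_0(sp_k)\,ds,
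$$
while for $p_j=0$ the derivative vanishes by symmetry. The functions $J_0(y)$, $2J_1(y)/y$ and $e^{-y^2/4}$ are bounded in modulus by $(1+cy^2)^{-1/4}$. The first two differ from the third by at most $Cy^4$ and $Cy^2$, respectively. By Bernoulli's inequality, for every $l$,
$$
\prod_{k\ne l}(1+cs^2p_k^2)\ge\prod_{k\ne l}(1+cs^2/16)^{16p_k^2}\ge(1+cs^2/16)^{15}.
$$
Replacing the factors of the integrand by Gaussians one at a time, we find that it differs from $e^{-s^2/4}$ by at most $C\delta^2(s^2+s^4)(1+cs^2/16)^{-15/4}$. Hence $\partial H/\partial p_j=p_j(\pi^{-1/2}+O(\delta^2))$. Euler's identity gives $H(p)=\pi^{-1/2}+O(\delta^2)$, and so $z_j=p_j(1+O(\delta^2))$.

For the second bound, let $p_1=\delta$ and regard $X=\sum_{k>1}p_k\cos\varphi_k$ as a random variable. By convexity and symmetry,
$$
\delta\,\frac{\partial H}{\partial p_1}\ge H(p)-H(0,p_2,\dots,p_N)=\mathbb E\,(\delta|\cos\varphi_1|-|X|)_+ .
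$$
The variable $X$ is distributed as $R\cos\varphi$, where $\mathbb ER^2\le1$ and $\varphi$ is uniform and independent of $R$. Therefore
$$
\mathbb P(|X|\le\delta/4)\ge\mathbb P(R\le2)\,\mathbb P(|\cos\varphi|\le\delta/8)\ge c\delta .
$$
The expectation is thus at least $c\delta^2$, and $z_1\ge c\delta$.
\end{proof}

Lemma \ref{eucl} and \eqref{am} imply that, along any averaged motion,
\begin{gather}
|z(t)|\le C|z(s)|\quad(t\ge s),\qquad \int_0^\infty G(z)\,dt\le C|z(0)|^2,\label{mono}\\
\langle\dot z,z\rangle\le-G(z)+C_0\,G(z)^2/|z|\quad(z\ne0),\label{greedy}\\
\rho(z)^2/\pi=\langle P(z),z\rangle=|z|^2+O(G(z)^2),\label{rho}
\end{gather}
where all the constants are absolute.

\section{Upper bounds for the loss}

\subsection{Admissible exponents}
The following notion describes the correlations of a self-similar descent whose amplitude decays as $t^{-\gamma}$.

\begin{definition}
A number $\gamma>0$ is \emph{admissible} if there is a real continuous positive definite function $k$ on $\R$, with $k(0)=1$, such that the function
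$$
K(t)=t^{-\gamma}k(\log t),\qquad K(0)=0,
$$
is $\gamma$-Lipschitz on $[0,\infty)$. The infimum of admissible numbers is denoted by $\gamma_*$.
\end{definition}

For such $k$, the inequality $K(t)\ge1-\gamma(t-1)$, $t\ge1$, gives $1-k(v)\le\gamma(\gamma+1)v^2/2+O(v^3)$ as $v\downarrow0$. By Bochner's theorem and Fatou's lemma, there is a probability measure $\mathsf m$ with
\begin{equation}\label{spec}
k(v)=\int\cos\xi v\,d\mathsf m(\xi),\qquad\int\xi^2d\mathsf m\le\gamma(\gamma+1).
\end{equation}

\begin{lemma}\label{num}
No $\gamma\le2.1$ is admissible, and some $\gamma<2.3$ is admissible.
\end{lemma}

\begin{proof}
Let $\gamma$ be admissible. With $t=e^{-v}$ we have $\gamma e^{-(\gamma+1)v}-k(v)=t^\gamma(\gamma t-K(t))$, which is nonnegative and nonincreasing in $v$. Hence, for $h=(\log4)/(\gamma+1)$, we can write $k(nh)=\gamma4^{-n}-\delta_n$ with $\delta_1\ge\delta_2\ge\dots\ge0$. Substitute $\theta=h\xi$ into
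$$
\theta^2\ge\dist(\theta,2\pi\Z)^2=\frac{\pi^2}3+4\sum_{n\ge1}\frac{(-1)^n}{n^2}\cos n\theta
$$
and integrate against $\mathsf m$. The total contribution of the $\delta_n$ is nonnegative, so
$$
\frac{\gamma}{\gamma+1}\log^24+4\gamma\Big(\frac14-\frac1{64}+\frac1{576}\Big)\ge\frac{\pi^2}3>3.289 .
$$
For $\gamma\le2.1$ the left side is less than $3.286$.

For the example, put $\nu=1.27$ and $w=\pi/\nu$. Let $b(y)=\cos\nu y$ for $|y|\le w/2$, and $b(y)=0$ otherwise. Define
$$
I=\frac{w}{2(1+\nu^2)}+\frac{\nu^2(1+e^{-w})}{(1+\nu^2)^2},\qquad q=\frac{b*b}{I},\qquad\phi=\tfrac12e^{-|\cdot|}*q .
$$
The function $\phi$ is positive definite, and direct integration gives $\phi(0)=1$. Put $\alpha=q(0)-1=w/(2I)-1=0.6954\ldots$ and $\gamma=\alpha/(1-\alpha)=2.283\ldots$.

Take $k(v)=\phi((\gamma+1)v)$. Then $K(t)=O(t)$ near zero, and the condition $|K'|\le\gamma$ becomes $|\Psi|\le\alpha$, where
$$
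\Psi(y)=e^y(\phi'+\alpha\phi)(y)=\frac{1+\alpha}2e^{2y}\int_y^\infty e^{-s}q(s)\,ds-\frac{1-\alpha}2\int_{-\infty}^ye^sq(s)\,ds .
$$
We have $\Psi\ge-\alpha$, because
$$
\frac12\int_\R e^sq(s)\,ds=\frac{2\nu^2\cosh^2(w/2)}{(1+\nu^2)^2I}=2.258\ldots<\gamma .
$$
Further, $\Psi(0)=\alpha$, and
$$
e^{-y}\Psi'(y)=(1+\alpha)\int_0^\infty e^{-s}q(y+s)\,ds-q(y)
$$
vanishes at $y=0$. Being a convolution of log-concave functions, $q$ is log-concave. Thus, for $s\ge0$, the ratio $q(y+s)/q(y)$ is nonincreasing in $y\in(-w,w)$. It follows that $\Psi'\ge0$ for $y<0$ and $\Psi'\le0$ for $y>0$. Hence $\Psi\le\alpha$.
\end{proof}

\subsection{Decay of the energy}

\begin{theorem}\label{upper}
Suppose that $\gamma>0$ is not admissible, for instance $\gamma=2.1$. Then, for all $N$ and all distinct positive frequencies,
$$
\mathcal R_\omega(t)\le C_\gamma(1+t)^{-2\gamma},
$$
where $C_\gamma$ depends on $\gamma$ only. Moreover,
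$$
L(\omega)\le C\,\mathfrak n(\omega)^{5/31}\le CN^{5/31}.
$$
\end{theorem}

In particular, the loss is bounded by an absolute constant if the positive differences of the frequencies are all distinct, whatever other resonances are present.

\begin{proof}
Consider an averaged motion whose initial point has $G^*$-norm $1$. Shift the time so that it starts at $t=1$, and put $z(t)=tz(1)$ on $[0,1]$. Then $G^*(\dot z)\le1$ on $(0,\infty)$. Also $|z(1)|\le1$ and $G(z)\le|z|\le C$. We claim that
\begin{equation}\label{I}
I:=\int_1^\infty t^{2\gamma-1}|z|^2dt\le C_\gamma|z(1)|^2.
\end{equation}
The integral is finite by \eqref{speed}. If the claim fails, there is a sequence of systems and averaged motions with $|z(1)|^2=o(I)$. We omit the index of this sequence.

Integration by parts in \eqref{am} gives
\begin{equation}\label{parts}
\int_1^\infty t^{2\gamma}G(P(z))\,dt=\frac{\rho(z(1))^2}{2\pi}+\frac\gamma\pi\int_1^\infty t^{2\gamma-1}\rho(z)^2dt.
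\end{equation}
By Lemma \ref{eucl}, $\int_1^\infty t^{2\gamma}G(z)\,dt=O(I)$. Together with \eqref{mono}, this shows that for every $t_0>1$
$$
\int_1^\infty t^{2\gamma-1}G(z)\,dt\le Ct_0^{2\gamma}|z(1)|^2+O(I)/t_0 .
$$
So the integral on the left is $o(I)$. By \eqref{rho}, the right side of \eqref{parts} is then $(\gamma+o(1))I$.

Choose $\delta\to0$ so slowly that $\int_1^\infty t^{2\gamma-1}G(z)\,dt=o(\delta I)$, and let $\Theta=\{t\ge1:G(z)\le\delta|z|\}$. On $\Theta$, Lemma \ref{eucl} gives $G(z)\le(1+o(1))G(P(z))$. On $[1,\infty)\setminus\Theta$ we have $|z|^2\le CG(z)/\delta$. Therefore
\begin{equation}\label{good}
\int_\Theta t^{2\gamma}G(z)\,dt\le(\gamma+o(1))I,\qquad\int_{(0,\infty)\setminus\Theta}t^{2\gamma-1}|z|^2dt=o(I).
\end{equation}

Consider the functions
$$
\widetilde K(s)=\frac1I\int_\Theta t^{2\gamma-1}\langle z(t),z(st)\rangle\,dt,\qquad s\ge0.
$$
They vanish at zero. Since $|\langle z(t),\dot z(st)\rangle|\le G(z(t))$, the first relation in \eqref{good} shows that they are $(\gamma+o(1))$-Lipschitz. A subsequence converges to a $\gamma$-Lipschitz function $K$ with $K(0)=0$.

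Put $Y(y)=e^{\gamma y}z(e^y)$. By the second relation in \eqref{good} and the Cauchy--Schwarz inequality,
$$
e^{\gamma v}\widetilde K(e^v)=\frac1I\int_\R\langle Y(y),Y(y+v)\rangle\,dy+o(1).
$$
The main term is a positive definite function of $v$, equal to $1+o(1)$ at zero. So $k(v)=e^{\gamma v}K(e^v)$ is positive definite and $k(0)=1$. Thus $\gamma$ is admissible, and this contradiction proves \eqref{I}.

Return to the original time. By \eqref{I} and \eqref{mono}, $|z(t)|\le C_\gamma(1+t)^{-\gamma}|z(0)|$. By \eqref{speed}, the averaged motion therefore stops by the time $t+C\mathfrak n(\omega)^{1/2}t^{-2.1}$, for any $t>0$. It remains to take $t=\mathfrak n(\omega)^{5/31}$ and to apply Lemma \ref{avg}.
\end{proof}

\section{Design of resonant systems}

\subsection{The hexagon}
Let $e_k$, $k\in\Z_6$, be the vectors
$$
(1,0),\ (1,1),\ (0,1),\ (-1,0),\ (-1,-1),\ (0,-1).
$$
An automorphism of $\Z^2$ permutes them cyclically. The polynomials
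$$
\psi_s(\theta)=6^{-1/2}\sum_{k\in\Z_6}(-1)^{sk}e^{ie_k\cdot\theta},\qquad s=0,1,
$$
are orthonormal on $\mathbb T^2$. Explicitly,
\begin{align*}
\psi_0&=\tfrac2{\sqrt6}\big(\cos\theta_1+\cos\theta_2+\cos(\theta_1+\theta_2)\big),\\
\psi_1&=\tfrac{2i}{\sqrt6}\big(\sin\theta_1+\sin\theta_2-\sin(\theta_1+\theta_2)\big)
=\tfrac{8i}{\sqrt6}\sin\tfrac{\theta_1}2\sin\tfrac{\theta_2}2\sin\tfrac{\theta_1+\theta_2}2 .
\end{align*}
Integrating over the two triangles of $[0,2\pi]^2$ on which $\psi_1/i$ keeps its sign, we get $\|\psi_1\|_1=\sqrt6/\pi$. Since $\psi_0$ has mean zero, $\|\psi_0\|_1$ is at least twice the integral of $\psi_0$ over the set $|\theta_1|,|\theta_2|,|\theta_1+\theta_2|\le2\pi/3$. This gives
$$
\frac{\sqrt6}\pi\Big(\frac1{\sqrt3}+\frac3{2\pi}\Big)\le\|\psi_0\|_1<\|\psi_0\|_2=1 .
$$
The moduli of $\psi_0$ and $\psi_1$ are not proportional. Thus the constants
$$
\kappa=\frac{\|\psi_0\|_1}{\|\psi_1\|_1},\qquad\beta=\frac{\int|\psi_0\psi_1|^{1/2}d\theta}{(\|\psi_0\|_1\|\psi_1\|_1)^{1/2}}
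$$
satisfy
\begin{equation}\label{kappa}
1<\kappa<\pi/\sqrt6<1.283,\qquad\beta<1 .
\end{equation}
Tensor products of $\psi_0$ and $\psi_1$ will have adjustable $L_1$-norms because $\kappa\ne1$. They will be nearly disjoint in $L_1$ because $\beta<1$, as in Kakutani's criterion for product measures \cite{Ka}.

\subsection{Choice of the frequencies}

\begin{definition}
A \emph{model} is a nonzero subspace $V=\{v\in\R^n:Mv=0\}$, where the matrix $M$ has entries $0,\pm1$, with a norm
$$
F(v)=F_0\sum_j\kappa^{d_j}|v_j|,\qquad F_0>0,\quad d_j\in\{0,1,2,\dots\}.
$$
The dual norm $F^*$ is taken within $V$. For a positive integer $\ell$, the model has \emph{size at most $\ell$} if $n\le\ell$, all $d_j\le\ell$, and $\dist(v,V)\le2^\ell\max_k|(Mv)_k|$ for every $v\in\R^n$.
\end{definition}

Every model has size at most $\ell$ for all large $\ell$.

\begin{lemma}\label{embed}
For a model of size at most $\ell$, there are a system of $N\le C^\ell$ oscillators, a linear isometry $\iota:V\to\C^N$ and a number $\mu>0$ such that, for all $v\in V$,
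\begin{equation}\label{emb}
G(\iota v)\le\mu F(v)\le2^{-\ell}|v|,\qquad\mu\,G^*(\iota v)\le(1+2^{-\ell})F^*(v).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Equations with signs.} Replace $v$ by $(v,-v)/\sqrt2$, with the same weights on both halves. Now $n\le2\ell$. A constant factor in $F$ can be absorbed into $\mu$, so we take $F_0=1$.

The new space $V$ is defined by equations of the form $\sum_{j\in S}v_j=0$: one for each pair of opposite coordinates and one for each row of $M$. Let $\Xi=V^\perp\cap\{\pm1\}^n$. This symmetric set contains the vector $\mathbf 1$ of ones, and the vector $\mathbf 1-2\cdot\mathbf 1_S$ for each such equation. Hence the size assumption implies
\begin{equation}\label{dist}
\dist(v,V)\le C^\ell\max_{\chi\in\Xi}|\chi\cdot v|,\qquad v\in\R^n.
\end{equation}

\emph{The code.} Let $Q$ be a large absolute integer, and put $D=200Q\ell$, $D_0=30Q\ell$. Write $|g|$ for the number of ones in $g\in\mathbb F_2^D$. There are words $g_1,\dots,g_n\in\mathbb F_2^D$ whose sums $g_S=\sum_{j\in S}g_j$ satisfy
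\begin{equation}\label{code}
|g_j|=D_0+d_j,\qquad|g_S|\ge D_0+Q\ell\quad\mbox{if }|S|\ge2 .
\end{equation}
To see this, choose the first $100Q\ell$ digits of every word independently, equal to $1$ with probability $1/4$. For $|S|\ge2$, each of these digits of $g_S$ is $1$ with probability at least $3/8$. By Hoeffding's inequality, with probability at least $1-4^\ell e^{-Q\ell/2}>0$, each $g_j$ has at most $30Q\ell$ ones among these digits, and each such $g_S$ has at least $32Q\ell$. Now use the remaining digits to bring $|g_j|$ up to $D_0+d_j$.

In particular, the $g_j$ are linearly independent, and $|g_S+g_{S'}|\ge Q\ell$ for $S\ne S'$.

\emph{The system.} For $m\in\Z_6^D$, put
$$
e_m=(e_{m_1},\dots,e_{m_D})\in\Z^{2D},\qquad\sigma(m)=\big((-1)^{g_j\cdot m}\big)_{j=1}^n .
$$
The map $\sigma$ is a homomorphism onto $\{\pm1\}^n$. We index the oscillators by the set
$$
\Lambda=\{m:\sigma(m)\notin\Xi\}
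$$
and give them the frequencies $\omega_m=\nu_0+\nu\cdot e_m$. Here $\nu_0$ and the components of $\nu\in\R^{2D}$ are rationally independent, and $\nu_0$ is large. The frequencies are distinct and positive, and $N\le6^D$.

Identify $p\in\C^\Lambda$ with the polynomial $\sum p_me^{ie_m\cdot\theta}$ on $\mathbb T^{2D}$. Then $|p|=\|p\|_2$ and, by Weyl's equidistribution theorem, $G(p)=\frac2\pi\|p\|_1$.

For $S\subset\{1,\dots,n\}$, let $U_S=\bigotimes_{k=1}^D\psi_{(g_S)_k}$. These polynomials are orthonormal, and $U_S$ has the coefficients $6^{-D/2}\prod_{j\in S}\sigma_j(m)$, $m\in\Z_6^D$. Also
$$
\|U_S\|_1=W\kappa^{|g_S|-D_0},\qquad W=\|\psi_1\|_1^D\kappa^{D_0}.
$$
Put $\iota v=\sum v_jU_{\{j\}}$ and $\mu=2W/\pi$. The coefficients $6^{-D/2}\sigma(m)\cdot v$ of $\iota v$ vanish outside $\Lambda$, so $\iota$ maps $V$ isometrically into $\C^\Lambda$. For large $Q$,
$$
G(\iota v)\le\mu F(v)\le\|\psi_0\|_1^D\sqrt n\,|v|\le2^{-\ell}|v| .
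$$

\emph{The dual estimate.} We have to show that, for every $p\in\C^\Lambda$,
\begin{equation}\label{dual}
W\langle\iota v,p\rangle\le(1+2^{-\ell})F^*(v)\|p\|_1 .
\end{equation}
If $\sigma(h)=\pm\mathbf 1$, consider the map $p_m\mapsto\pm p_{m+h}$ with the same sign. It is an orthogonal transformation of $\C^\Lambda$ that fixes $\iota v$. It preserves $\|p\|_1$, since up to sign it comes from an automorphism of the torus. Conjugation of the coefficients has the same properties.

Averaging over the finite group generated by these maps preserves the left side of \eqref{dual} and does not increase the right side. So we may assume that $p_m$ is a real odd function of $\sigma(m)$, that is,
$$
p=\sum_{|S|\ {\rm odd}}\alpha_SU_S,\qquad\alpha_S\in\R .
$$

Put $\alpha=(\alpha_{\{j\}})\in\R^n$ and $\Sigma=\sum_{|S|\ge3}|\alpha_S|$. Since $p_m=0$ outside $\Lambda$ and $\sigma$ is onto, $|\chi\cdot\alpha|\le\Sigma$ for all $\chi\in\Xi$. By \eqref{dist}, the orthogonal projection $\alpha'$ of $\alpha$ to $V$ satisfies
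$$
F(\alpha')\le\sum_j\kappa^{d_j}|\alpha_{\{j\}}|+C^\ell\Sigma\le W^{-1}\sum_S|\alpha_S|\,\|U_S\|_1 .
$$
The last step uses \eqref{code} and holds once $\kappa^Q\ge C$. Note that $\langle\iota v,p\rangle=v\cdot\alpha'\le F^*(v)F(\alpha')$.

It remains to compare the last sum with $\|p\|_1$. For complex numbers $a_S$, singling out the one of largest modulus gives
$$
\Big|\sum_Sa_S\Big|\ge\sum_S|a_S|-\sum_{S\ne S'}|a_Sa_{S'}|^{1/2},
$$
where the pairs are ordered. By the product structure,
$$
\int|U_SU_{S'}|^{1/2}d\theta=\beta^{|g_S+g_{S'}|}\big(\|U_S\|_1\|U_{S'}\|_1\big)^{1/2}.
$$
Therefore $\|p\|_1\ge(1-4^\ell\beta^{Q\ell})\sum_S|\alpha_S|\,\|U_S\|_1$. For large $Q$ this proves \eqref{dual}.
\end{proof}

\subsection{Following a prescribed curve}
Let $v(s)$, $0\le s\le s_1$, be a Lipschitz curve with $F^*(\dot v)\le1$. Its \emph{defect} is
$$
\mathcal E=\int_0^{s_1}\big(F(v)+\langle v,\dot v\rangle\big)\,ds .
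$$
This is the functional of Brezis and Ekeland \cite{BE}. The integrand is nonnegative, and it vanishes exactly when $\dot v\in-\partial F(v)$.

\begin{lemma}\label{shadow}
There is an absolute constant $c_0>0$ with the following property. Let $v$ be such a curve in a model of size at most $\ell$. Suppose that $a\le|v(s)|\le1$ and $\varepsilon:=\max(\mathcal E,2^{-\ell})\le c_0a^2$. Take the system of Lemma \ref{embed}, and put $\lambda=\mu/(1+2^{-\ell})$ and $z_0=\iota v(0)$. Then $\lambda G^*(z_0)\le F^*(v(0))$, and every averaged motion from $z_0$ satisfies
$$
|z(s/\lambda)-\iota v(s)|\le C\sqrt\varepsilon,\qquad0\le s\le s_1 .
$$
\end{lemma}

\begin{proof}
The first assertion is contained in \eqref{emb}. Put $y(t)=\iota v(\lambda t)$. From \eqref{emb} and the inequality $|\dot v|^2\le F(\dot v)F^*(\dot v)$ we get
$$
G^*(\dot y)\le1,\qquad|\dot y|\le\varepsilon,\qquad G(y)\le\varepsilon|y| .
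$$
The function $G(y)+\langle y,\dot y\rangle$ is nonnegative. Its integral is at most
$$
\mathcal E+\varepsilon\int_0^{s_1}F(v)\,ds\le\mathcal E+\varepsilon(\mathcal E+\tfrac12)\le3\varepsilon .
$$

Let $c_1$ be a small absolute constant, and let $c_0\le c_1$. As long as $|z-y|\le c_1a$, we have $G(z)\le(\varepsilon+c_1)|y|\le|z|/(2C_0)$. By \eqref{am} and \eqref{greedy},
$$
\frac12\frac d{dt}|z-y|^2\le\Big[-G(z)+C_0\frac{G(z)^2}{|z|}+\min\big(G(z),\varepsilon|z|\big)\Big]+G(y)+\langle y,\dot y\rangle .
$$
If $G(z)\le2\varepsilon|z|$, the bracket is at most $2C_0\varepsilon G(z)$. Otherwise it is at most $-G(z)/2+\varepsilon|z|\le0$. Integrating and using \eqref{mono}, we obtain $|z-y|^2\le C\varepsilon$. For small $c_0$ this is less than $c_1^2a^2$, so the estimate persists on the whole interval.
\end{proof}

\section{Slow motions under the control}

\subsection{Power growth of the loss}

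\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that, for every large $N$, some system of at most $N$ oscillators with distinct positive frequencies has $L(\omega)\ge N^c$.
\end{theorem}

\begin{proof}
We build a model of size $O(n)$ in which the descent passes through $n$ stages of geometrically increasing duration.

\emph{Parameters.} By \eqref{kappa}, some negative integer power $r$ of $\kappa$ lies in $[0.322,\,0.414]$. For rational $\vartheta\in(0,r)$ and $\delta>0$, put
$$
b=\frac{1+\vartheta}{2+\delta(1-\vartheta)},\qquad\alpha=\frac{1-br}{1-b^2},\qquad\zeta=\frac{b-r}{1-br}.
$$
We fix $\vartheta$ so close to $r$, and $\delta$ so small, that
\begin{equation}\label{par}
r<\zeta<1,\qquad\alpha b(\zeta-\vartheta)<r^2,\qquad\alpha b(1-\zeta\vartheta)<1 .
\end{equation}
This is possible. Indeed, for $\vartheta=r$ and $\delta=0$ we have $\zeta=1/(2+r)$ and $\alpha b=(1+r)(2+r)/(3+r)$. The three conditions then become
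$$
r(2+r)<1,\qquad r+6r^2+2r^3>1,\qquad2(1+r)<3+r,
$$
and they hold on the indicated interval.

\emph{The model.} Extend $\xi=(\xi_0,\dots,\xi_n)$ by zeros, and define
$$
\eta_{-1}=0,\qquad\eta_j=\vartheta\eta_{j-1}+\xi_j+\xi_{j-1}\quad(j\ge0).
$$
Let $V$ consist of the vectors made of $R$ copies of each of $\eta_0,\dots,\eta_n$, of $R/(1-\vartheta^2)$ copies of $\eta_{n+1}$, and of $\delta R$ copies of each of $\xi_0,\dots,\xi_n$. Here $R$ is fixed so that the three multiplicities are integers not less than the denominator of $\vartheta$.

After clearing this denominator, the recursion can be written with coefficients $0,\pm1$ by using distinct copies. Together with the equalities between copies, it defines $V$. If a vector satisfies these equations up to an error $\epsilon$, solving the recursion gives a point of $V$ within distance $C\sqrt n\,\epsilon$, because $\vartheta<1$. Give the copies of $\eta_j$ the weight $1$, and the copies of $\xi_j$ the weight $r^{j-2n}$. This model has size at most $Cn$.

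The squared length of a vector of $V$ is $R(\sum_{j\ge0}\eta_j^2+\delta\sum\xi_j^2)$. In the variables $\xi$, the form $\sum_{j\ge0}\eta_j^2$ has diagonal entries $2/(1-\vartheta)$ and off-diagonal entries $\vartheta^{|j-k|-1}(1+\vartheta)/(1-\vartheta)$. Let $w_j\in V$ be the unit vector in the direction of the variable $\xi_j$. Then
$$
w_j\cdot w_k=b\,\vartheta^{|j-k|-1}\qquad(j\ne k).
$$
With a suitable factor $F_0$, for $v=\sum t_jw_j$ we have
\begin{equation}\label{F}
0\le F(v)-\sum_jr^j|t_j|\le Cr^{2n}\sqrt n\,|v| .
\end{equation}

\emph{The curve.} For $0\le j<n$, put $h_j=\alpha r^j(w_j-\zeta w_{j+1})$. Then $h_j\cdot w_j=r^j$ and $h_j\cdot w_{j+1}=r^{j+1}$. For the other indices,
$$
|h_j\cdot w_k|=\begin{cases}r^j\vartheta^{k-j-2}\,\alpha b(\zeta-\vartheta),&k\ge j+2,\\ r^j\vartheta^{j-k-1}\,\alpha b(1-\zeta\vartheta),&k<j.\end{cases}
$$
By \eqref{par}, $|h_j\cdot w_k|\le r^k$ for all $k$, so $F^*(h_j)\le1$ by \eqref{F}. In the same way, $F^*(w_0)\le1/r$.

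Let $v(s)$ move from $\zeta^jw_j$ to $\zeta^{j+1}w_{j+1}$ with velocity $-h_j$, for $j=0,\dots,n-1$ in turn. Stage $j$ lasts $(\zeta/r)^j/\alpha$, so the total time is $s_1\asymp(\zeta/r)^n$. Along this curve $-v\cdot\dot v=\sum r^j|t_j|$. Hence $|v|$ decreases from $1$ to $a=\zeta^n$, and by \eqref{F} the defect is at most $C\sqrt n\,(r\zeta)^n=o(a^2)$.

Take $\ell=Cn$ with $C$ so large that also $2^{-\ell}=o(a^2)$. For large $n$, Lemma \ref{shadow} gives a system of at most $C^n$ oscillators and a point $z_0$ with $\lambda G^*(z_0)\le1/r$, such that no averaged motion from $z_0$ reaches zero by the time $s_1/\lambda$. Apply Lemma \ref{avg} to motions starting at large multiples of $z_0$. We obtain $L(\omega)\ge rs_1\ge c(\zeta/r)^n$. It remains to take the largest $n$ with $C^n\le N$.
\end{proof}

\subsection{Gradient flows of arbitrary norms}

\begin{theorem}\label{univ}
Let $\Phi$ be a norm on the Euclidean space $\R^d$, let $w(s)$, $s\ge0$, be a nonzero solution of $\dot w\in-\partial\Phi(w)$, and let $\epsilon>0$. Then there are a system of oscillators, a linear isometry $\jmath:\R^d\to\C^N$, a number $\lambda>0$ and a point $z_0$ with $\lambda G^*(z_0)\le\Phi^*(w(0))$, such that every averaged motion from $z_0$ satisfies
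$$
|z(s/\lambda)-\jmath w(s)|\le\epsilon\qquad\mbox{for all }s\ge0 .
$$
\end{theorem}

\begin{proof}
By scaling, we may assume that $|w(0)|=1/2$. The length $|w(s)|$ decreases to zero. Choose $s_1$ so that $a=|w(s_1)|$ is positive and small compared with $\epsilon$. By \eqref{mono}, it suffices to approximate $w$ with arbitrary accuracy on $[0,s_1]$.

Fix a small $\delta>0$. Choose rational vectors $y_1,\dots,y_k$ with $\Phi(y_j)<1$, whose convex hull contains the ball $\{\Phi\le1/(1+\delta)\}$. Let $Y$ be the matrix with these columns. A triangulation of the boundary of the hull gives a continuous piecewise linear map $\xi:\R^d\to\R^k$ with
$$
Y\xi(w)=w,\qquad\|\xi(w)\|_1\le(1+\delta)\Phi(w).
$$

Let $V$ consist of the vectors made of $R$ copies of $Y\xi/\sqrt R$ and $R'$ copies of $\xi/\sqrt R$, where $\xi\in\R^k$. Here $R'$ is large and fixed, and $R\to\infty$. As in the preceding proof, $V$ is defined by equations with coefficients $0,\pm1$. Give the first group of coordinates the weight $1$ and the second group the weight $\kappa^R$. With a suitable factor $F_0$,
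$$
|v|^2=|Y\xi|^2+\frac{R'}R|\xi|^2,\qquad F(v)=\|\xi\|_1+\frac{R}{R'\kappa^R}\|Y\xi\|_1 .
$$

Let $v(s)$ correspond to $\xi(w(s))$. Since $\Phi^*(\dot w)\le1$, for large $R$ we have
$$
F^*(\dot v)\le\max_j\big(|\dot w\cdot y_j|+(R'/R)|\dot\xi_j|\big)\le1 .
$$
Likewise $F^*(v(0))\le\Phi^*(w(0))$, and $a\le|v|\le1$. The defect of $v$ is at most $\delta\int\Phi(w)\,ds+o(1)\le\delta/8+o(1)$.

A linear right inverse of $Y$ defines a map $\R^d\to V$ that distorts lengths by a factor $1+o(1)$. It sends $w(s)$ to $v(s)+o(1)$, uniformly in $s$, and so does the isometric factor $\jmath_0$ in its polar decomposition. Now take $\delta$ small, then $R$ large, and then $\ell$ large. Lemma \ref{shadow} gives the assertion with $\jmath=\iota\jmath_0$.
\end{proof}

As a consequence, the exponent in the energy estimate of Theorem \ref{upper} cannot be raised beyond $\gamma_*$.

\begin{theorem}\label{sharp}
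Let $\mathcal R(t)$ be the supremum of $\mathcal R_\omega(t)$ over all $N$ and all distinct positive frequencies. Then
$$
\mathcal R(t)=t^{-2\gamma_*+o(1)}\quad\mbox{as }t\to\infty,\qquad2.1\le\gamma_*<2.3 .
$$
\end{theorem}

\begin{proof}
In view of Theorem \ref{upper} and Lemma \ref{num}, it remains to show that $\mathcal R(t)\ge c(1+t)^{-2\gamma}$ for every admissible $\gamma$.

Regard the complex space $L_2(\mathsf m)$ as a real Hilbert space, and let $X(s)$ be the function $\xi\mapsto s^{-\gamma+i\xi}$. By \eqref{spec}, the curve $X$ is continuously differentiable, and
$$
\langle X(s),X(s')\rangle=s^{-2\gamma}K(s'/s).
$$
Hence both $|\langle X(s),\dot X(s')\rangle|$ and $|\langle X(s),X(1)\rangle|$ are at most $\gamma s^{-2\gamma-1}=-\langle X(s),\dot X(s)\rangle$.

Fix $t$. Let $\widetilde X$ be the orthogonal projection of $X$ to a finite-dimensional subspace, chosen so that $\widetilde X$ is $\delta$-close to $X$ in $C^1[1,1+t]$. On this subspace define the norm
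$$
\Phi(w)=\delta|w|+\max\Big(|\langle w,X(1)\rangle|,\ \max_{1\le s\le1+t}|\langle w,\dot X(s)\rangle|\Big).
$$
Then $\Phi^*(\widetilde X(1))\le1$ and $\Phi^*(\widetilde X')\le1$, and the defect of $\widetilde X$ tends to zero with $\delta$.

Let $w$ be the solution of $\dot w\in-\partial\Phi(w)$ with $w(1)=\widetilde X(1)$; it exists by Brezis's theorem (see \cite[Section 4]{BBCN}). We have
$$
\frac12\frac d{ds}|w-\widetilde X|^2\le\Phi(\widetilde X)+\langle\widetilde X,\widetilde X'\rangle .
$$
So, for small $\delta$, $|w(1+t)|\ge(1+t)^{-\gamma}/2$, while $|w(1)|\le1$.

Theorem \ref{univ} now gives a point $z_0$ with $G^*(z_0)\le1/\lambda$, such that every averaged motion from it satisfies $|z(t/\lambda)|\ge(1+t)^{-\gamma}|z_0|/4$. By \eqref{mono}, $|z(tG^*(z_0))|\ge c(1+t)^{-\gamma}|z_0|$. Lemma \ref{avg} completes the proof.
\end{proof}

\section*{Conclusion}

In the high-energy limit, the largest loss factor for systems of at most $N$ oscillators lies between $N^c$ and $CN^{5/31}$ for large $N$. The loss is incurred on a small remainder of the energy: after $t$ minimum times, at most a fraction $Ct^{-4.2}$ is left, whatever the frequencies.

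We have not determined the exact power of $N$. The proof of Theorem \ref{upper} gives the exponent $1/(2+2\gamma_*)+o(1)$, whereas the code in Lemma \ref{embed} uses many frequencies and yields only a small $c$. We also do not know whether the loss is bounded for the frequencies $1,2,\dots,N$ of a truncated string.

\end{document}
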